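# A Classification of Path-length Regret in Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

A path-length bound replaces the horizon $T$ in a regret guarantee by the total movement of the environment. We determine which kinds of feedback allow such bounds, and the optimal regret when they fail. Our classification covers every linear partial monitoring game with finitely many actions and a convex outcome set.

Let $V_1$ and $V_2$ be the first- and second-order path-lengths. Up to logarithms, every nontrivial locally observable game has minimax regret $\sqrt{V_2}$ against an oblivious adversary and $\sqrt{V_1}$ against an adaptive one. Every game that is only globally observable has the rates $T^{1/2}V_1^{1/6}$ and $T^{5/9}V_2^{1/9}$ against an oblivious adversary, and $\min\{T^{1/2}V_1^{1/4},T^{2/3}\}$ against an adaptive one. The algorithms do not need to know the path-length.

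For finite outcome sets we also characterize the games that admit path-length bounds, and find infinitely many regret exponents among the others.

## 1 Introduction

Partial monitoring is a model of online learning in which each action determines both a loss and what the learner sees. It contains prediction with experts, bandits, feedback graphs, apple tasting and dynamic pricing. Its central theorem sorts finite games into *trivial*, *easy*, *hard* and *hopeless* ones, with minimax regret $0$, $\widetilde\Theta(\sqrt T)$, $\Theta(T^{2/3})$ and $\Theta(T)$ (Bartók et al., 2014; Lattimore and Szepesvári, 2019).

One hopes to do much better when the environment moves slowly. With full information, regret scales with the square root of the second-order path-length (Chiang et al., 2012). For multi-armed bandits, Wei and Luo (2018) and Bubeck et al. (2019) proved first-order bounds. The latter paper also separated oblivious from adaptive adversaries, and asked whether partial feedback rules out second-order bounds. Zhang (2026) showed that it does not for multi-armed bandits with an oblivious adversary.

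In all these results the learner sees its own loss. We ask what the feedback must provide in general, and obtain the following answers.

- With a convex outcome set, a nontrivial game has a path-length bound free of powers of $T$ **if and only if it is easy**. Against an oblivious adversary, that bound can always be made second-order.
- Hard games still benefit from slow movement, and we find their rates up to constants. Oblivious and adaptive adversaries differ by a power of $T$ in **every** hard game. At $V_1=T^{2/3}$, for instance, the rates are $T^{11/18}$ and $T^{2/3}$.
- With finitely many outcomes, the deciding quantity is a new invariant, the *depth* $H$. Path-length bounds free of powers of $T$ exist exactly when $H=\infty$. Otherwise, against an adaptive adversary allowed two switches, the minimax regret is $\Theta(T^{1/(H+1)})$.

**Table 1.** Minimax regret for convex outcome sets and budgets between $1$ and $T$ (Theorem 2). Logarithms are omitted only in the easy row.

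| Game | Oblivious, $V_1$ | Oblivious, $V_2$ | Adaptive, $V_1$ |
|---|---|---|---|
| trivial | $0$ | $0$ | $0$ |
| easy | $\sqrt{V_1}$ | $\sqrt{V_2}$ | $\sqrt{V_1}$ |
| hard | $T^{1/2}V_1^{1/6}$ | $T^{5/9}V_2^{1/9}$ | $\min\{T^{1/2}V_1^{1/4},T^{2/3}\}$ |
| hopeless | $T$ | $T$ | $T$ |

The new exponents arise because exploration can pay for itself. Suppose two actions tie except during hidden bursts of length $L$, which fill a fraction $\rho$ of the time. One look costs a constant and earns about $\rho L$, since the learner can exploit a burst that it finds. An oblivious adversary must therefore keep $\rho L\lesssim1$. An adaptive one escapes this constraint by ending each burst when it is found.

Our algorithms turn this gain into a negative term that cancels the variance of the loss estimates. They do so on each edge of the game's neighborhood graph separately.

### 1.1 Related work

The closest works are Bubeck et al. (2019) and Zhang (2026). From the first we take the idea of gaining negative regret through a bias toward what recently did well. We also take from it the lazy resampling in our adaptive lower bound. Zhang (2026) obtains regret $O(K\log(KT)+\sqrt{K\log(KT)(1+V_2)})$ for $K$ arms, and uses restarts when $V_2$ is unknown. Yu et al. (2026) prove a second-order bound for linear bandits on hyper-rectangles.

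For optimistic predictions see Rakhlin and Sridharan (2013). Predicting by the last observation under a log-barrier follows Wei and Luo (2018). The hybrid regularizer is due to Bubeck et al. (2018).

Competing only with neighboring actions and playing a stationary distribution is the method of Foster and Rakhlin (2012). Perturbing a tie in an invisible direction is the standard route to lower bounds (Bartók et al., 2014). Kirschner et al. (2023) classify stochastic linear games, and Di Gennaro et al. (2025) give bounds in terms of $T$ for adversarial ones.

Mitra and Gopalan (2020) treat label-efficient prediction and revealing-action games in terms of the quadratic variation around the mean. A single switch can make that quantity linear in $T$. We know of no earlier path-length bounds for general partial monitoring.

### 1.2 Problem setup and notation

A game has $K$ actions and a compact convex outcome set $\Theta\subset\mathbb R^d$. Passing to the affine hull, we assume that $\Theta$ has nonempty interior. Action $a$ has a known affine loss $\ell_a:\Theta\to[0,1]$ and a known affine, vector-valued signal $\Phi_a$.

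In round $t$ the adversary picks $\theta_t$ and the learner picks $a_t$. The learner sees only $\Phi_{a_t}(\theta_t)$. An *adaptive* adversary may use $a_1,\dots,a_{t-1}$, while an *oblivious* one may not. Both may randomize. For a fixed norm and $p\in[1,2]$, let
$$\mathrm{Reg}=\max_a\mathbb E\sum_{t=1}^T\big(\ell_{a_t}(\theta_t)-\ell_a(\theta_t)\big),\qquad V_p=\mathbb E\sum_{t=2}^T\|\theta_t-\theta_{t-1}\|^p .$$
Write $\mathcal R^{\rm obl}_p(T,V)$ for the minimax regret against oblivious adversaries with $V_p\le V$. Write $\mathcal R^{\rm ad}(T,V)$ for that against adaptive ones with $V_1\le V$. Constants in $O,\Omega,\Theta$ depend only on the game and the norm.

The *cell* $C_a$ is the set of outcomes at which $a$ is optimal. Let $\Pi$ contain one action for each distinct loss function whose cell has nonempty interior. These cells cover $\Theta$, since their union is closed and dense.

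An *edge* is an ordered pair $e=(a,b)$ in $\Pi$ with $\dim(C_a\cap C_b)=d-1$. Let $E$ be the set of edges and put $\Delta_e=\ell_a-\ell_b$. Let $N_e$ be the set of actions whose loss is a convex combination of $\ell_a$ and $\ell_b$.

We call $\Delta_e$ *observable from* a set of actions $O_e$ if
$$\Delta_e=\sum_{c\in O_e}g_{e,c},\qquad\text{with each }g_{e,c}\text{ an affine function of }\Phi_c. \tag{1}$$
By linear algebra, this fails exactly when some direction changes $\Delta_e$ but none of the signals of $O_e$.

A game is *trivial* if $|\Pi|=1$. A nontrivial game is:

- *easy* (locally observable) if every $\Delta_e$ is observable from $N_e$;
- *hard* (only globally observable) if it is not easy, but every $\Delta_e$ is observable from $[K]$;
- *hopeless* otherwise.

Nontrivial linear bandits with finitely many actions are easy. Feedback graphs are easy when strongly observable and hard when weakly observable, in the sense of Alon et al. (2015).

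We use two geometric facts that are familiar from finite games. They are proved in Appendix B.

**Lemma 1.** *In a nontrivial game:*

1. *For each edge $e$, there is an interior point of $\Theta$ at which the set of optimal actions is exactly $N_e$.*
2. *The graph $(\Pi,E)$ is connected. There is $\kappa\ge1$ such that, for all $a\in\Pi$ and $\theta\in\Theta$,*
$$\ell_a(\theta)-\min_c\ell_c(\theta)\le\kappa\max_{(a,b)\in E}\big(\Delta_{(a,b)}(\theta)\big)_+ .$$

## 2 Path-length Bounds for Convex Outcome Sets

**Theorem 2.** *Let $T\ge4$, $1\le V\le T$ and $p\in[1,2]$. Both minimax regrets are $0$ in trivial games and $\Theta(T)$ in hopeless games. In easy games both are $\Omega(\sqrt V)$, and*
$$\mathcal R^{\rm obl}_p(T,V)=O(\sqrt V+\ln T),\qquad \mathcal R^{\rm ad}(T,V)=O(\sqrt{V\ln T}+\ln T).$$
*In hard games,*
$$\mathcal R^{\rm obl}_p(T,V)=\Theta\Big(T^{2/3}(V/T)^{\frac1{3p+3}}\Big),\qquad \mathcal R^{\rm ad}(T,V)=\Theta\big(\min\{T^{1/2}V^{1/4},T^{2/3}\}\big).$$
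*The upper bounds are attained without knowledge of $V$ or $p$.*

The trivial case and the hopeless upper bound are immediate. We prove the lower bounds first, and the remaining upper bounds in Sections 2.1–2.3.

**Proof of the lower bounds.** Fix an edge $e=(a,b)$ and a direction $u$ along which $\Delta_e$ decreases. In a hard game, choose them so that the signals of $N_e$ are constant along $u$. In a hopeless game, choose them so that all signals are.

Let $\theta^\circ$ be the point in Lemma 1(1). The adversary plays $\theta_t=\theta^\circ+z_tu$ with $|z_t|\le1$. Call the actions outside $N_e$ *costly*, and put $\bar\ell=(\ell_a+\ell_b)/2$.

After shrinking $u$, this segment lies in $\Theta$ and $\|u\|\le1/2$. Moreover, there are constants $\epsilon>0$ and $\gamma\ge8\epsilon$ such that on the segment:

- each $c\in N_e$ has $\ell_c-\bar\ell=-\epsilon y_cz$, where $|y_c|\le1$, $y_a=1$ and $y_b=-1$;
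- each costly $c$ has $\ell_c-\bar\ell\ge\gamma$.

Set $y_c=0$ for costly $c$. Write $y_t=y_{a_t}$, and let $M$ count the costly plays. We define one adversary for each $\sigma\in\{+1,-1\}$, and compare with $a$ or $b$ respectively. Then
$$\mathrm{Reg}_\sigma\ge\mathbb E_\sigma\Big[\gamma M+\epsilon\sum_t(\sigma-y_t)z_t\Big].\tag{2}$$
Let $\bar y$ be any fixed weighted average of the $y_t$. If the two laws of the learner's transcript have KL divergence at most $1/2$, Pinsker's inequality gives
$$\max_\sigma\mathbb E_\sigma[1-\sigma\bar y]\ge1/2.\tag{3}$$
Let $\xi_1,\xi_2,\dots$ be i.i.d. in $\{-1,0,1\}$, with $\mathbb P_\sigma(\xi=\pm1)=\rho(1\pm\sigma\delta)/2$ and $\delta\le1/2$. Their mean is $\sigma\rho\delta$. The two laws of one $\xi$ have divergence $\rho\delta\ln\frac{1+\delta}{1-\delta}\le3\rho\delta^2$.

*Hopeless games.* Take $z_t=\sigma$. The path-length and the divergence are zero, so the regret is $\Omega(T)$.

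*Easy games.* Take $n=\lfloor V\rfloor$, $\rho=1$ and $\delta=1/(3\sqrt n)$. Let $z_t=\xi_t$ for $t\le n$, and $z_t=0$ afterwards. Then $V_p\le n$ and the divergence is at most $1/3$. By (2) and (3), the regret is at least $\epsilon\delta n/2=\Omega(\sqrt V)$.

For hard games we will choose $\rho\in[T^{-1/2},1]$ and set
$$\delta=\tfrac12(\rho^2T)^{-1/3},\qquad r=\rho^{1/3}T^{2/3}.$$
Then $r\ge2$, $\rho\delta T=r/2$ and $\rho\delta^2=1/(4r)$.

*Hard games, oblivious adversary.* Take $\rho=(V/T)^{1/(p+1)}$, so that $r$ is the claimed rate. Cut time into blocks of length $L=2\lfloor1/\rho\rfloor\in[1/\rho,2/\rho]$. In the $i$-th round of block $j$, put
$$\phi_t=\tfrac2L\min\{i,L-i\},\qquad z_t=\xi_j\phi_t .$$
After the last full block, put $\phi_t=z_t=0$. Then $V_p\le\rho TL^{-p}\le V$. The weights $\phi_t$ sum to $L/2$ in each block, and to at least $T/4$ overall.

Add $\xi_j$ to the transcript at the first costly play of block $j$. Let $M'\le M$ count the blocks revealed in this way. Until that play, nothing the learner sees depends on $\xi_j$.

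Now replace $\xi_j$ by its mean in (2). This does not change the expected contribution of rounds up to the reveal. The reveal is independent of $\xi_j$, so for each revealed block the later rounds change by at most
$$2\cdot\tfrac L2\cdot\mathbb E_\sigma|\xi_j-\sigma\rho\delta|\le\tfrac32L\rho\le3$$
in expectation, before multiplication by $\epsilon$. With $\bar y$ weighted by $\phi$, we obtain
$$\mathrm{Reg}_\sigma\ge\mathbb E_\sigma\big[(\gamma-3\epsilon)M'+\epsilon r(1-\sigma\bar y)/8\big].$$
If $\mathbb E_+M'\ge r/2$, this is $\Omega(r)$ for $\sigma=+1$. Otherwise the chain rule bounds the divergence by $3\rho\delta^2\,\mathbb E_+M'\le3/8$, and (3) gives $\Omega(r)$.

*Hard games, adaptive adversary.* Take $\rho=\min\{1,V^{3/4}T^{-1/2}\}$, so that $r$ is again the claimed rate. Let $n=\lceil r/4\rceil\le r/2$.

The adversary holds $z_t=\xi_j$ up to and including the $j$-th costly play, and then moves to $\xi_{j+1}$. After $n$ costly plays it holds $z_t=0$. Thus $V_1\le\rho n\le V$.

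When the learner acts, the current $\xi_j$ is unseen, so we may replace it by its mean in (2). The expression in brackets is then at least $\gamma n\ge2\epsilon r$ if $M\ge n$. Otherwise it is at least $\epsilon r(1-\sigma\bar y)/2$, with $\bar y$ the plain average. The second bound therefore holds in both cases. The divergence is at most $3\rho\delta^2n\le3/8$, and (3) gives regret at least $\epsilon r/4$. ∎

### 2.1 Mirror descent on the edges

Fix decompositions (1), with $O_e=N_e$ in easy games and $O_e=[K]$ in hard games. Let $G\ge1$ bound $\sum_c\sup_\Theta|g_{e,c}|$ for every edge. Let $C_0$ be a sufficiently large constant. Throughout, $a$ and $b$ denote the tail and head of the edge $e$.

All our algorithms for this section follow one template. It runs in phases, each with a guess $R$ of the regret. The block length $L$ and the barrier weight $\lambda\ge0$ are functions of $R$.

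> **Algorithm 1.** Start with $R=R_0$. At the start of each phase, set all $w_e=1$ and $\psi(w)=Rw\ln w+\lambda\ln(1/w)$. For each block of $L$ rounds:
>
> 1. Let $q$ be the stationary distribution of the continuous-time chain on $\Pi$ with rates $w_e$. Put $f_e=q_aw_e$ and $h_e=\min\{f_e/R,\ 2f_e^2/\lambda\}$. The second term is $\infty$ if $\lambda=0$.
> 2. Play the block by a *sampling rule*. The rule returns estimates $\hat\Delta_e$ and an error statistic $Z\ge0$.
> 3. Replace each $w_e$ by the maximizer over $w\in[1/T,1]$ of $wq_a\hat\Delta_e-D_\psi(w,w_e)$, where $D_\psi$ is the Bregman divergence.
> 4. If the sum of $Z$ over this phase exceeds $R$, double $R$ and start a new phase.
>
> If $R>T/C_0$, or fewer than $L$ rounds remain, play arbitrarily until the end.

By connectivity, $q$ is positive. Stationarity says that the flow $f$ into each action equals the flow out of it. Hence
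$$\sum_ef_e\Delta_e\equiv0,\qquad\sum_{e\ni c}f_e\le2Kq_c\quad\text{for all }c\in\Pi.\tag{4}$$
Define the *cost* of a block as
$$\mathrm{cost}=\sum_{t\in\text{block}}\big(\ell_{a_t}(\theta_t)-\langle q,\ell(\theta_t)\rangle\big)+\kappa\sum_eh_e\hat\Delta_e^2 .$$
Let $\mathbb E'$ denote expectation given the past and the outcomes of the current block. Against adaptive adversaries we use only $L=1$. The next lemma is proved in Appendix B.

**Lemma 3.** *Algorithm 1 has regret $O(R_0+R^\star)$ if the following hold.*

- **(a)** *In every block, $\mathbb E'\hat\Delta_e=\sum_{t\in\rm block}\Delta_e(\theta_t)$. Either $f_e|\hat\Delta_e|\le\lambda/2$ or $|\hat\Delta_e|\le R/2$. Each of $\lambda\ln T$, $L$ and $Z$ is $O(R)$.*
- **(b)** *In every block, $\mathbb E'[\mathrm{cost}]\le O(\mathbb E'Z+RL/T)$.*
- **(c)** *For each $R\ge R^\star$, the expected sum of $Z$ over the phase with parameter $R$ is at most $R(R^\star/R)^{3/2}$. The sum is zero if that phase is never reached.*

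### 2.2 Bounds in terms of $V_p$ for an oblivious adversary

To take a *reading* of $e$ in a set of rounds, assign distinct uniformly random rounds $\tau_c$ in that set to the actions $c\in O_e$. Play each $c$ at $\tau_c$, and compute
$$X_e=\sum_{c\in O_e}g_{e,c}(\theta_{\tau_c}).$$
Note that $|X_e|\le G$. We use the following parameters, together with $\alpha_e=h_eL/\pi_e^2$.

| | $R_0$ | $\lambda$ | $L$ | $\pi_e$ | base distribution for $e$ |
|---|---|---|---|---|---|
| easy | $C_0\ln T$ | $256\kappa GK^3$ | $2K$ | $f_e/(4K)$ | uniform on $\{a,b\}$ |
| hard | $C_0\sqrt T$ | $0$ | $2K\lceil2\kappa GT^2/R^3\rceil$ | $RL/T$ | $q$ |

> **Sampling rule I.** Choose one type for the block.
>
> - **Estimate $e$**, with probability $\pi_e$. Take two readings of $e$ over the whole block, using distinct uniformly random rounds $\tau_c,\tau'_c$. Let $X_e$ be the first. Set $\hat\Delta_e=LX_e/\pi_e$ and
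> $$Z=\alpha_eL\sum_{c\in O_e}\big(g_{e,c}(\theta_{\tau_c})-g_{e,c}(\theta_{\tau'_c})\big)^2.$$
> - **Exploit $e$**, with probability $\pi_e$. Take a reading $X_e$ in the first half. In the second half, play the base distribution with signed mass $2\kappa\alpha_eX_e$ moved from $a$ to $b$.
> - **Plain**, with the remaining probability. Play as described below.
>
> In the first two types, all other rounds use the base distribution for $e$. Unspecified outputs are zero.

In a hard game, a plain block plays $q$.

In an easy game, a plain block compensates for the other types. Fix a round $t$ and ignore the moved mass. For each edge $e$ and each $c\in N_e$, take the probability that the block has one of the two types for $e$ and that $c$ is played at $t$. Split it between $a$ and $b$ in the proportions that express $\ell_c$.

Summing gives a known measure $\nu_t$ on $\Pi$. By (4), $\nu_t(c)\le\sum_{e\ni c}2\pi_e\le q_c$. The plain block plays the normalization of $q-\nu_t$. Apart from the moved mass, the expected loss in each round is then exactly that of $q$.

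**Proposition 4.** *Against an oblivious adversary, rule I has regret $O(\sqrt{V_p}+\ln T)$ in easy games and $O(\sqrt T+T^{2/3}(V_p/T)^{1/(3p+3)})$ in hard games, simultaneously for all $p\in[1,2]$.*

**Proof.** *Feasibility and (a).* Each $\tau_c$ is uniform, so the estimates are unbiased.

In an easy game, (4) gives $2\sum_e\pi_e\le1/2$. Also $\alpha_e\le64K^3/\lambda$, so the moved mass is at most $1/2$. Finally, $f_e|\hat\Delta_e|\le8K^2G\le\lambda/2$ and $Z=O(1)$.

In a hard game, $C_0\sqrt T\le R\le T/C_0$. Hence $2\sum_e\pi_e=O(T/R^2+R/T)$ is at most $1$. We have $\alpha_eL=f_eT^2/R^3$, so the moved mass is at most $f_e/(2K)\le\min\{q_a,q_b\}$. Further, $|\hat\Delta_e|\le GT/R\le R/2$. Both $L$ and $Z$ are $O(1+T^2/R^3)=O(R)$.

*Condition (b).* Fix an edge. Let $\mu,\mu_1,\mu_2$ be the averages of $\Delta_e(\theta_t)$ over the block and over its two halves. Put
$$s_e^2=K\sum_{c\in O_e}\mathrm{Var}\,g_{e,c}(\theta_\tau),\qquad\tau\text{ uniform in the block}.$$
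By Cauchy–Schwarz, both a whole-block reading and $\Delta_e(\theta_\tau)$ have variance at most $s_e^2$. Therefore
$$\kappa h_e\,\mathbb E'\hat\Delta_e^2\le\kappa\pi_e\alpha_eL(\mu^2+s_e^2).$$
The moved mass changes the expected loss by
$$-\kappa\pi_e\alpha_eL\,\mu_1\mu_2=-\kappa\pi_e\alpha_eL\big(\mu^2-(\mu_1-\mu)^2\big)\le-\kappa\pi_e\alpha_eL(\mu^2-s_e^2).$$
The terms in $\mu^2$ cancel. The readings themselves cost nothing in an easy game, and $O(\sum_e\pi_e)=O(RL/T)$ in a hard one. Thus
$$\mathbb E'[\mathrm{cost}]\le2\kappa\sum_e\pi_e\alpha_eLs_e^2+O(RL/T).$$
For two samples drawn without replacement, the expected squared difference is at least twice the variance. So the first term is at most $\kappa K\,\mathbb E'Z$.

*Condition (c).* The functions $g_{e,c}$ are bounded and Lipschitz, and $p\le2$. By Hölder's inequality, each squared difference in $Z$ is
$$O\Big(L^{p-1}\sum\|\theta_t-\theta_{t-1}\|^p\Big),$$
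where the sum runs over the steps inside the block. Also $\pi_e\alpha_eL\le f_eL^2/(R\pi_e)$.

In an easy game, the expected sum of $Z$ over a phase is therefore $O(V_p/R)$. So we may take $R^\star=O(\sqrt{V_p})$.

In a hard game, that sum is
$$O\Big(\frac{TL^pV_p}{R^2}\Big)=R\cdot O\Big(\frac{TV_p}{R^3}+\frac{T^{2p+1}V_p}{R^{3p+3}}\Big).$$
Since $V_p=O(T)$, we may take $R^\star=O((T^{2p+1}V_p)^{1/(3p+3)})$. Lemma 3 finishes the proof. ∎

For a budget $V\ge1$, the term $\sqrt T$ is absorbed into the rate in Theorem 2.

### 2.3 Bounds in terms of $V_1$ for an adaptive adversary

An adaptive adversary can react in the middle of a reading, so we now take $L=1$. Let $m_{e,c}$ be the value of $g_{e,c}$ seen when $c$ was last played, initially $0$. Put $m_e=\sum_{c\in O_e}m_{e,c}$.

In easy games take $R_0=C_0\ln T$ and $\lambda=R/\ln T$. In hard games take $R_0=C_0\sqrt T$ and $\lambda=0$.

> **Sampling rule II.** Form a distribution $P$ from $q$ in two steps.
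>
> - **Explore.** In a hard game, mix in the uniform distribution on $[K]$ with weight $R/T$. In an easy game, for each $e$ and each $c\in N_e$, move mass $f_e/(8K^2)$ to $c$. Take it from $a$ and $b$ in the proportions that express $\ell_c$.
> - **Exploit.** For each $e$, move signed mass $4\kappa h_em_e$ from $a$ to $b$.
>
> Play $a_t\sim P$ and return
> $$\hat\Delta_e=m_e+\mathbf 1\{a_t\in O_e\}\frac{g_{e,a_t}(\theta_t)-m_{e,a_t}}{P(a_t)},\qquad Z=\sum_eh_e(\hat\Delta_e-m_e)^2 .$$

**Proposition 5.** *Against an adaptive adversary, rule II has regret $O(\sqrt{V_1\ln T}+\ln T)$ in easy games and $O(\min\{T^{1/2}(1+V_1)^{1/4},T^{2/3}\})$ in hard games.*

**Proof.** By (4), the first step removes at most $q_c/4$ from each $c\in\Pi$. The second removes at most $8\kappa GKq_c/R\le q_c/2$. So $P$ is a distribution. Every $c\in O_e$ has $P(c)\ge f_e/(8K^2)$ in an easy game, and $P(c)\ge R/(KT)$ in a hard one.

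Let $\varepsilon_t\le2G$ be the largest value of $|g_{e,a_t}(\theta_t)-m_{e,a_t}|$ over edges with $a_t\in O_e$. Then
$$\begin{aligned}
\text{easy:}&\quad f_e|\hat\Delta_e|=O(1),&& Z=O(\varepsilon_t^2\ln T/R),\\
\text{hard:}&\quad |\hat\Delta_e|=O(T/R),&& Z=O(\varepsilon_t^2T^2/R^3).
\end{aligned}$$
The estimates are unbiased, so (a) holds for large $C_0$.

The first step changes the expected loss by $0$ in an easy game, and by at most $R/T$ in a hard one. For each edge, the second step changes it by
$$-4\kappa h_em_e\Delta_e(\theta_t)\le-2\kappa h_em_e^2+2\kappa h_e(\Delta_e(\theta_t)-m_e)^2 .$$
On the other hand,
$$\kappa h_e\hat\Delta_e^2\le2\kappa h_em_e^2+2\kappa h_e(\hat\Delta_e-m_e)^2.$$
Adding these and applying Jensen's inequality gives $\mathbb E'[\mathrm{cost}]\le4\kappa\,\mathbb E'Z+R/T$. This is (b).

For each action, the intervals between its consecutive plays are disjoint. Hence $\mathbb E\sum_t\varepsilon_t^2\le2G\,\mathbb E\sum_t\varepsilon_t=O(1+V_1)$.

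The expected sum of $Z$ over a phase is thus $O((1+V_1)\ln T/R)$ in an easy game, and $O((1+V_1)T^2/R^3)$ in a hard one. In a hard game it is also $O(T^2/R^2)$, because $\mathbb E'Z=O(R^{-1}\sum_c1/P(c))=O(T/R^2)$. So (c) holds with $R^\star$ of the stated order. ∎

This completes the proof of Theorem 2.

## 3 Path-length Bounds for Finite Outcome Sets

In the classical model, outcomes come from a finite set $\mathcal X$, with arbitrary losses $\ell_a(x)\in[0,1]$ and symbols $\Phi_a(x)$. The path-length is now the expected number $S$ of switches of the outcome.

Identify outcomes with the vertices of a simplex and symbols with indicator vectors, and extend linearly. The four classes then become the usual ones, and all our upper bounds apply. In particular, every easy finite game has regret $\widetilde O(1+\sqrt S)$.

The lower bounds need not apply, because the adversary may have no tie at which to rest. In this section, $\gamma\in(0,1]$ is a lower bound on all positive differences $\ell_a(x)-\ell_b(x)$.

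### 3.1 The depth of a game

Fix an outcome $x$, and let $A_0=[K]$. Given $A_j$, let $Y_j$ be the set of outcomes that give the same symbol as $x$ under every action in $A_j$. Let $B$ be the set of actions that are optimal for at least one outcome in $Y_0$. Define
$$A_{j+1}=\Big\{c:\ \ell_c(y)\le\min_{b\in B}\ell_b(y)\ \text{ for all }y\in Y_j\Big\}.$$
Informally, $Y_j$ is what can hide from $A_j$, and $A_{j+1}$ is what remains safe to play against it. By induction, the sets $A_j$ decrease and the sets $Y_j$ increase. The actions in $A_1$ are those optimal on all of $Y_0$, so $A_1\subseteq B$.

The depth of $x$ is the least $j$ with $A_{j+1}=\emptyset$, or $\infty$ if there is none. The **depth** $H$ of the game is the minimum over $x$.

**Theorem 6.** *In every finite game, some algorithm has regret*
$$O\big((S+1)(T^{1/(H+1)}+\ln T)\big)$$
*against adaptive adversaries, where $T^{1/\infty}=1$. If $H<\infty$ and $T$ is large, two switches let an adaptive adversary force regret $\Omega(T^{1/(H+1)})$, and let an oblivious one force $\Omega(T^{1/2^H})$.*

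**Proof.** *Upper bound.* We may assume $H\ge1$. The learner works in stretches.

A stretch begins by playing all $K$ actions and recording their symbols. If no outcome matches the record, the stretch ends. Otherwise the learner takes a matching $x$, and continues until some symbol differs from the record. Every completed stretch contains a switch, so the expected number of stretches is at most $S+1$.

Let $r=T^{1/(H+1)}$. In the $n$-th round after the recording, the learner *checks* with probability $\min\{1,2K/(\gamma n)\}$, by playing a uniformly random action. Otherwise it plays as follows.

- If $H<\infty$, it draws $j\in\{0,\dots,H\}$ with probability $\pi_j\propto r^j$, and plays uniformly from $A_j$.
- If $H=\infty$, it plays uniformly from $\bigcap_jA_j$.

The recording and the checks cost $O(\ln T)$ per stretch. Consider the other rounds, and first a comparator $b\in B$.

Suppose $H<\infty$. An outcome in $Y_0$ causes expected regret at most $\pi_0\le r/T$. For any other outcome $y$, let $j\le H$ be the largest index with $y\notin Y_{j-1}$. Actions drawn from $A_i$ with $i>j$ cause no regret. So the expected regret is at most
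$$\pi_0+\dots+\pi_j\le(H+1)r\pi_{j-1}.$$
The stretch ends in this round with probability at least $\pi_{j-1}/K$. It ends only once, so these rounds contribute $O(r)$ in expectation.

If $H=\infty$, each round either causes no regret or ends the stretch with probability at least $1/K$. The contribution is then $O(1)$.

Now let $b\notin B$, and fix $b'\in A_1$. For every outcome $y$,
$$\ell_{b'}(y)-\ell_b(y)\le-\gamma+2\cdot\mathbf 1\{y\notin Y_0\}.$$
For $n\ge2K/\gamma$, an outcome outside $Y_0$ ends the stretch at step $n$ with probability at least $2/(\gamma n)$. So twice the expected number of such rounds is at most $\gamma$ times the expected number of rounds after the recording. The expected total of $\ell_{b'}-\ell_b$ over the stretch is therefore at most $O(1)$, and the bound for $b'$ gives the bound for $b$.

*Lower bounds.* Suppose the learner has regret at most $R\ge1$ against all adversaries of the given kind with at most two switches. Fix $x$ of depth $H$. Probabilities below refer to the constant sequence $x$.

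We construct nested intervals $W_0\supseteq\dots\supseteq W_H$ of lengths $L_j$, each divisible by the next. Let $\tau_j$ be the first round of $W_j$ with an action outside $A_j$, or $\infty$ if there is none. Put $\epsilon_j=\mathbb P(\tau_j<\infty)$, so $\epsilon_0=0$. Let $n_j$ be the expected number of rounds of $W_j$ before $\tau_j$ with an action outside $A_{j+1}$.

For $y\in Y_j$, choose $b\in B$ minimizing $\ell_b(y)$, and choose $y_0\in Y_0$ at which $b$ is optimal. The adversary plays $y$ on $W_j$ and $y_0$ elsewhere. If it is adaptive, it returns to $y_0$ immediately after $\tau_j$.

Through round $\tau_j$, the learner's actions have the same law as under $x$. Regret against $b$ is nonnegative in every round outside $W_j$. It is also nonnegative before $\tau_j$, because $A_j\subseteq B$ for $j\ge1$, and $b$ is optimal at $y$ for $j=0$.

Each action outside $A_{j+1}$ has regret at least $\gamma$ for some $y\in Y_j$. Summing over $y$ gives
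$$n_j=O(R)\ \text{ (adaptive)},\qquad n_j=O(R+\epsilon_jL_j)\ \text{ (oblivious)}.$$
By averaging over a partition of $W_j$, we can choose $W_{j+1}$ with
$$\epsilon_{j+1}\le\epsilon_j+n_jL_{j+1}/L_j .$$
Since $A_{H+1}=\emptyset$, we also have $L_H\le n_H+\epsilon_HL_H$.

In the adaptive case take $L_j=r^{H+1-j}$, with $r=\lfloor T^{1/(H+1)}\rfloor$. Then $\epsilon_H=O(R/r)$, so $r=O(R)$.

In the oblivious case take $L_j=r^{2^{H-j}}$, with $r=\lfloor T^{1/2^H}\rfloor$. Then $\epsilon_{j+1}L_{j+1}\le\epsilon_jL_j+n_j$. By induction, both terms are $O(R)$, and again $r=O(R)$. ∎

**Every finite depth $H\ge1$ occurs among hard games.** Take outcomes $y_0,\dots,y_{H-1},y_+,y_-$ and actions $c_0,\dots,c_{H-1},a_+,a_-$.

- Action $c_i$ gives one common symbol on $y_0,\dots,y_i$, and reveals every other outcome. The actions $a_\pm$ reveal nothing.
- The loss of $c_0$ is $1$ at $y_0$ and $0$ elsewhere.
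- For $i\ge1$, the loss of $c_i$ is $1/2$ on $y_0,\dots,y_{i-1}$ and $1$ elsewhere.
- The loss of $a_\pm$ is $1$ at $y_\mp$ and $1/2$ elsewhere.

At $y_0$ we get $A_j=\{c_j,\dots,c_{H-1},a_+,a_-\}$ for $j\le H$, and $A_{H+1}=\emptyset$. Every other outcome has $B=\{c_0\}$ and infinite depth. The game is not hopeless, since $c_0$ identifies the outcome. It is not easy, by Proposition 5 and Theorem 6.

### 3.2 Games without ties

When the loss matrix has no ties, as in finite dynamic pricing, the number of switches replaces the horizon in the classical rate.

**Theorem 7.** *Consider a hard finite game in which each outcome has a unique optimal action. Without knowing $S$, one can achieve regret $O(S^{2/3}\ln^{1/3}T+\ln T)$ against an oblivious adversary.*

The exponent $2/3$ cannot be lowered. At $S=T$ the adversary is unrestricted, and the classical $\Omega(T^{2/3})$ bound applies.

**Proof.** Use Algorithm 1 with $R_0=C_0\ln T$, $\lambda=R/\ln T$ and $L=K+\lceil8K/\gamma^2\rceil$. Put $\zeta=\lambda^{-1/2}$.

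Call an action maximizing $q$ the *leader*, and let $\varepsilon=1-\max_cq_c$. Every edge has an endpoint other than the leader, so $f_e\le2K\varepsilon$ by (4). For constants $\beta_0,\beta_1$ fixed below, choose one type for each block.

- **Estimate**, with probability $\zeta\varepsilon$. Play each action at two random rounds, all distinct, and play $q$ elsewhere. The first set of rounds gives a reading $X_e$ of every edge. Set $\hat\Delta_e=LX_e/(\zeta\varepsilon)$. Set $Z=1$ if the two symbols of some action differ.
- **Lead**, with probability $\beta_1\zeta$. Play the leader throughout.
- **Follow**, with probability $\beta_0\zeta\varepsilon$. Play all $K$ actions first. Then play the optimal action for an outcome matching their symbols, or any action if none matches.
- **Plain**, otherwise. Play $q$.

Unspecified outputs are zero. We have $f_e|\hat\Delta_e|\le2KLG\sqrt\lambda$. So for large $C_0$, the probabilities sum to at most $1$ and (a) holds.

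Estimation blocks contribute at most $\beta_0\zeta\varepsilon$ to the expected cost, where
$$\beta_0=2K+8\kappa|E|K^2L^2G^2.$$
Put $\beta_1=(K+1)\beta_0/(L\gamma)$.

Call a block *quiet* if every action's symbol is constant on it. By (1) and connectivity, the symbols determine all loss differences within $\Pi$. They therefore determine the optimal action.

If the leader is optimal in a quiet block, then
$$\frac{\mathbb E'[\mathrm{cost}]}{\zeta\varepsilon}\le\beta_0-\beta_1L\gamma+\beta_0K=0 .$$
If it is not, the optimal action has $q$-mass at most $1/2$. By the choice of $L$,
$$\frac{\mathbb E'[\mathrm{cost}]}{\zeta\varepsilon}\le\beta_0+\beta_1L+\beta_0K-\beta_0(L-K)\gamma/2\le0 .$$
In a block that is not quiet, $\mathbb E'[\mathrm{cost}]\le O(\zeta\varepsilon)$ and $\mathbb E'Z\ge\zeta\varepsilon/L$. This proves (b).

Every block that is not quiet contains a switch. So the expected sum of $Z$ over a phase is at most $\zeta S=S\sqrt{\ln T/R}$. This is (c) with $R^\star=S^{2/3}\ln^{1/3}T$. ∎

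## Appendix A. Open Problems

First, our constants depend on the game. For multi-armed bandits they do not recover the sharp dependence on $K$ in Zhang (2026). Finding the right dependence for feedback graphs would be a natural next step.

Second, we treat adaptive adversaries only for first-order path-length.

Third, for finite games of depth $H\ge2$, Theorem 6 places the oblivious exponent between $1/2^H$ and $1/(H+1)$. We do not determine it, nor the joint dependence on $S$ and $T$ in games with ties.

## Appendix B. Technical Lemmas

**Proof of Lemma 1.** For distinct $a,b\in\Pi$, the function $\ell_a-\ell_b$ is a nonzero affine function that is nonpositive on $C_a$. It is therefore strictly negative in the interior of $C_a$.

(1) Take $\theta^\circ$ in the relative interior of $F=C_a\cap C_b$. The set $\Theta$ contains $F$, and contains points strictly on both sides of its hyperplane. So $\theta^\circ$ is interior to $\Theta$. Every action of $N_e$ is optimal there.

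Conversely, let $c$ be optimal at $\theta^\circ$. Then $\ell_c-\ell_a$ is nonnegative on $F$ and vanishes at a relative interior point, so it vanishes on $F$. Hence $\ell_c=(1-s)\ell_a+s\ell_b$ for some $s$. Evaluating inside $C_a$ and inside $C_b$ gives $0\le s\le1$.

(2) Fix a closed ball in the interior of each $C_a$, $a\in\Pi$. There is $\kappa\ge1$ such that $\ell_b-\ell_a\ge1/\kappa$ on the ball of $a$, for all distinct $a,b\in\Pi$.

Let $\theta\in\Theta\setminus C_a$, and let $x$ lie in the ball of $a$. The segment from $x$ to $\theta$ leaves the polyhedron $\{\ell_a\le\ell_b\text{ for all }b\in\Pi\}$ at a point $y=(1-s)\theta+sx$, with $0<s<1$. This point is interior to $\Theta$.

For almost every $x$, the point $y$ lies in the relative interior of a facet. That facet gives an edge $e=(a,b)$ with $\Delta_e(y)=0$. Hence $(1-s)\Delta_e(\theta)\ge s/\kappa$. Since $a$ is optimal at $y$, every action $c$ satisfies $(1-s)(\ell_a-\ell_c)(\theta)\le s$. These two inequalities give the claim.

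Finally, take $\theta$ in the interior of $C_c$, with $c\in\Pi$. By the claim, every other action of $\Pi$ has a strictly better neighbor at $\theta$. Following such neighbors leads to $c$, so the graph is connected. ∎

**Proof of Lemma 3.** Fix an edge and a block. Write $w$ and $w^+$ for the old and new weights, and $x=q_a\hat\Delta_e$. By (a),
$$\psi'(2w)-\psi'(w)=R\ln2+\frac{\lambda}{2w}>|x|,$$
so $w^+\le2w$. Between $w$ and $w^+$ we therefore have $\psi''\ge\max\{R/(2w),\lambda/(4w^2)\}$. It follows that
$$(w^+-w)x-D_\psi(w^+,w)\le x^2\min\{w/R,\ 2w^2/\lambda\}\le h_e\hat\Delta_e^2 .$$
The optimality of $w^+$ now gives, for every $u\in[1/T,1]$,
$$(u-w)x\le D_\psi(u,w)-D_\psi(u,w^+)+h_e\hat\Delta_e^2 .\tag{5}$$
The divergences telescope within a phase, and $D_\psi(u,1)\le R+\lambda\ln T=O(R)$.

Let $\rho_e=\mathbb E\sum_tq_{t,a}\Delta_e(\theta_t)$, where the sum runs over all rounds played in blocks. Use $u=1$ for edges with $\rho_e>0$, and $u=1/T$ for the others. Sum (5) over blocks and edges, and take expectations. The terms $wx$ cancel, by unbiasedness and (4). Since $|\rho_e|\le T$, we obtain
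$$\sum_e(\rho_e)_+\le O\Big(\mathbb E\sum_{\rm phases}R\Big)+\mathbb E\sum_{\rm blocks}\sum_eh_e\hat\Delta_e^2 .$$
For each $a\in\Pi$, apply Lemma 1(2) at the point
$$\frac{\mathbb E\sum_tq_{t,a}\theta_t}{\mathbb E\sum_tq_{t,a}}\in\Theta .$$
Since the losses are affine, the regret of the distributions $q_t$ is at most $\kappa\sum_e(\rho_e)_+$.

The final arbitrary rounds cost $O(R)$. A phase has at most $T/L$ blocks, and its sum of $Z$ is $O(R)$ by the restart rule and (a). Condition (b) therefore gives
$$\mathrm{Reg}\le O\Big(\mathbb E\sum_{\rm phases}R\Big)+\mathbb E\sum_{\rm blocks}\mathrm{cost}\le O\Big(\mathbb E\sum_{\rm phases}R\Big).$$
By (c) and Markov's inequality, the phase with parameter $R_i=2^iR_0$ triggers a restart with probability at most $\min\{1,(R^\star/R_i)^{3/2}\}$. Hence
$$\mathbb E\sum_{\rm phases}R\le R_0+\sum_{i\ge0}2R_i\min\{1,(R^\star/R_i)^{3/2}\}=O(R_0+R^\star).\qquad∎$$
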